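# Almost Tight L0-norm Robustness of Top-*k* Predictions at Every Input

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized ablation certifies that a label stays among the top-$k$ predictions when some pixels are perturbed. Its certificates are issued input by input, and they vanish where $k+1$ labels tie. For $k=1$, uncertifiable inputs are unavoidable. We ask whether they can be eliminated for larger $k$ by changing the label probabilities only slightly. The answer is yes, and the achievable radius is $\sqrt k$ up to logarithmic factors. For any base classifier with $c>k$ labels, a finite pixel alphabet, and sufficiently many pixels, an arbitrarily small deterministic change keeps the top-1 label of *every* input in the top-$k$ under $\Omega(\sqrt k/\log(2c/k))$ perturbed pixels. Conversely, for some base classifier no small change reaches radius $\sqrt{2k\ln(k+1)}$, however many pixels there are. The construction rests on the integrality of counts and has no continuous counterpart.

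## 1 Introduction

An $\ell_0$-norm attacker replaces a few pixels of an input by arbitrary values. Randomized ablation (Levine & Feizi, 2020) defends against it by letting a base classifier vote on subsets of the pixels. Jia et al. (2022) extended this defense to top-$k$ predictions. Given the label probabilities at an input, they computed a radius within which a label remains in the top-$k$, and proved it optimal up to one pixel.

However, this radius can be zero. If $k+1$ labels tie at an input, one of them is left off the list, although it may be the winner one pixel away. For top-1 predictions nothing can be done, because every nonconstant classifier assigns different labels to some two adjacent inputs. For top-$k$ predictions, a boundary between two labels is harmless, and only places where more than $k$ labels meet cause trouble. This raises a question that, to our knowledge, has not been studied:

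> *Can near-ties be resolved so that the top-1 label of every input is certified to remain in the top-$k$? If so, at what radius?*

A classifier with this property never needs to abstain. On every test set, its certified top-$k$ accuracy is at least its top-1 accuracy without attack.

Topology suggests a negative answer. Suppose we assign to each probability vector on $k+1$ labels a label of positive probability. By the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma, all $k+1$ labels meet at some point. Adding a fixed random offset to the probabilities, for instance, only moves the tie elsewhere.

**Our work:** We show that the discreteness of votes removes this obstruction. Jia et al. (2022) used integrality to round their probability bounds, and reported a negligible effect on top-1 accuracy. For our question, it raises the radius from zero to about $\sqrt k$.

We keep many coarsely rounded copies of the label probabilities, staggered so that one pixel affects at most two copies. Each copy adds a small vector from a codebook to the scores. The main step is to show that the copies can choose their vectors separately and still guarantee that at most $k$ scores are near the maximum.

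We make the following contributions:

- We obtain radius $\Omega(\sqrt k/\log(2c/k))$ at all inputs simultaneously, for every base classifier.
- We prove an upper bound of $\sqrt{2k\ln(k+1)}$. When $c=O(k)$, the two bounds differ by a factor $O(\sqrt{\log k})$.
- For disjoint masks, we give an explicit rule with small constants. With 1,000 labels, it certifies every input against one pixel for $k=67$.

## 2 Theoretical Results

### 2.1 Adjusting a smoothed classifier

An input $\mathbf x\in\Sigma^d$ has $d$ pixels with values in an alphabet $\Sigma$. We write $\|\mathbf x-\mathbf x'\|_0$ for the number of pixels in which two inputs differ, and $[n]=\{1,\dots,n\}$. A *mask* is a set $S$ of $e$ pixels. The ablated input $\mathbf x_S$ keeps these pixels and replaces the others by a symbol outside $\Sigma$. A base classifier $f$ maps ablated inputs to labels in $[c]$. Throughout, $c>k$.

We consider two families of masks.

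- **Full ablation** uses all $\binom de$ masks, as in Jia et al. (2022).
- **Disjoint ablation** uses $N=\lfloor d/e\rfloor$ pairwise disjoint masks, as in the feature partitioning of Hammoudeh & Lowd (2024).

They coincide when $e=1$. In both cases, the label probability $p_l(\mathbf x)$ is the fraction of masks $S$ with $f(\mathbf x_S)=l$.

An *$\varepsilon$-adjustment* is a deterministic function $s:\Sigma^d\to\mathbb R^c$ satisfying

$$p_l(\mathbf x)\le s_l(\mathbf x)\le p_l(\mathbf x)+\varepsilon\qquad\text{for all }l,\mathbf x .$$

Let $g_k(\mathbf x)$ be the set of $k$ labels with the largest scores $s_l(\mathbf x)$, with ties broken by index. An adjustment can reorder two labels only if their probabilities are within $\varepsilon$. Its *global radius* is the largest integer $r\le d$ such that

$$g_1(\mathbf x)\subseteq g_k(\mathbf x')\qquad\text{for all }\mathbf x,\mathbf x'\text{ with }\|\mathbf x-\mathbf x'\|_0\le r. \tag{1}$$

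**The relevant range of $\varepsilon$:** When $\varepsilon>1/k$, there is a degenerate solution: add $\varepsilon$ to label 1 only. The top score is then at least $\varepsilon$, while at most $k$ scores exceed $1/k$. Under full ablation, $r$ pixels change each score by at most $er/d$, so (1) holds for $r<(\varepsilon-1/k)d/e$. This amounts to abstention, since label 1 can win without a single vote. We are interested in $\varepsilon<1/(k+1)$. For $\varepsilon<1/c$, the winner always has a vote.

### 2.2 Deriving the global radius

**Derivation goal:** We seek scores that, in suitable units, have two properties. Perturbing $r$ pixels should change each score by at most $2r+1$. At every input, at most $k$ scores should lie within $4r+2$ of the maximum. Together these imply (1).

**Obtaining slowly changing scores:** We build $m$ *views* $v_1(\mathbf x),\dots,v_m(\mathbf x)$. Each is close to $p(\mathbf x)$, and changing one pixel changes at most two of them. For disjoint masks, view $i$ rounds every vote count down to the residue class $i$ modulo $m$. For full ablation, we first approximate $p$ by a function of boundedly many pixel counts, and round those. We then set

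$$s(\mathbf x)=p(\mathbf x)+\frac{\varepsilon}{m}\sum_{i=1}^m W_i\Big(\frac m\varepsilon\,v_i(\mathbf x)\Big),\qquad W_i:\mathbb R^c\to\{0,1\}^c. \tag{2}$$

With enough pixels, the first property holds in units of $\varepsilon/m$, however discontinuous the functions $W_i$ are.

**Excluding near-ties:** Each $W_i$ selects a vector from a random codebook, so the selections form a word of length $m$. A typical word adds noise of order $\sqrt m$ to each score, which separates the leading scores. Some words still create many near-ties. We prove that, for each value of $p$, these words draw most of their symbols from a small set. Each view avoids that set in its own position. An averaging argument makes this work even though the views disagree about $p$.

**Theorem 1 (Certified Radius at Every Input).** *Let $0<\varepsilon<1$, and let $r\ge1$ be an integer with*

$$r\le\frac{\sqrt k}{1200\,\lceil\log_2(4c/k)\rceil}. \tag{3}$$

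*Every base classifier has an $\varepsilon$-adjustment with global radius at least $r$ in each of the following cases:*

*(a) disjoint ablation over any alphabet, with $N\ge ck^2/\varepsilon$;*

*(b) full ablation over a finite alphabet, with $d\ge d_0$, where $d_0$ depends only on $e,|\Sigma|,c,\varepsilon$.*

*Proof.* See Appendix A. ∎

The pointwise radius of Jia et al. (2022) grows in proportion to $d/e$. In contrast, the global radius can be bounded in terms of $k$ alone.

**Theorem 2 (Almost Tightness).** *Suppose $|\Sigma|\ge k+1$ and $\varepsilon<1/(k+1)$. For all $1\le e\le d$ and either family of masks, there is a base classifier all of whose $\varepsilon$-adjustments have global radius less than $\lfloor\sqrt{2k\ln(k+1)}\rfloor$.*

*Proof.* See Appendix B. ∎

Thus, for small $\varepsilon$, a finite alphabet of size at least $k+1$, and large $d$, the best radius that can be promised for all base classifiers lies between $\Omega(\sqrt k/\log(2c/k))$ and $O(\sqrt{k\log k})$.

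**Comparing with Jia et al. (2022):** Their classifier is the case $s=p$, and its global radius can be zero. Take $e=1$, let each pixel vote for its own value, and let $\mathbf x'$ contain each of $k+1$ values equally often. One of these labels is missing from $g_k(\mathbf x')$, and changing one pixel makes it the unique winner. No better analysis of that classifier could therefore give Theorem 1.

An adjustment also retains their pointwise guarantee, up to $\varepsilon$. Let $\Delta=1-\binom{d-r}e/\binom de$. Let $p_{\Upsilon_t}$ be the sum of the $t$ smallest among the $k$ largest probabilities competing with $l$ at $\mathbf x$. They show that, within distance $r$, the probability of $l$ is at least $p_l(\mathbf x)-\Delta$ and the $k$th largest competing probability is at most $\min_{t\le k}(p_{\Upsilon_t}+\Delta)/t$. Hence any $\varepsilon$-adjustment keeps $l$ in the top-$k$ whenever

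$$p_l(\mathbf x)-\Delta-\varepsilon>\min_{t\le k}\frac{p_{\Upsilon_t}+\Delta}{t}.$$

Finally, their classifier reads only the label probabilities. So does our construction in case (a), but in case (b) it reads more. This is necessary.

**Corollary 1.** *Consider full ablation with $|\Sigma|\ge2$, $\varepsilon<1/(k+1)$, and $\binom{d-1}{e-1}\ge\sqrt{2k\ln(k+1)}$. Fix any function $\psi$ on probability vectors with $p_l\le\psi_l(p)\le p_l+\varepsilon$. For some base classifier, the adjustment $s(\mathbf x)=\psi(p(\mathbf x))$ has global radius zero.*

*Proof.* See Appendix B. ∎

**Computing an adjustment:** We know no efficient way to evaluate the functions $W_i$. Moreover, our bound on $d_0$ is doubly exponential in $e$. For disjoint masks and small radii, a binary search over the labels gives an efficient alternative.

**Theorem 3 (Explicit Adjustment).** *Consider disjoint ablation, and let $D=\lceil\log_2c\rceil$ and $r\ge1$. If $k\ge\sum_{j=0}^{2r}\binom{D+1}{j}$, then every base classifier has an $\varepsilon$-adjustment with $\varepsilon=(D+4r)/N$ and global radius at least $r$. It is computable from the vote counts in $c^{O(r)}$ arithmetic operations.*

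*Proof.* See Appendix C. ∎

## 3 Evaluation

Our results are theoretical. The numbers below are values of the bounds, and no experiments were run.

**Upper bound:** Table 1 evaluates Theorem 2. For comparison, with the CIFAR10 parameters of Jia et al. (2022), namely $d=1024$, $e=50$, and $k=3$, a label with probability 1 has pointwise radius 27.

**Table 1: Upper bounds on the global radius that can be guaranteed.**

| $k$ | 1 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| Radius at most | 0 | 1 | 3 | 5 | 29 |

**Constructions:** We did not optimize the constant in Theorem 1, and (3) requires $k>10^7$. That theorem serves to determine the order of growth. Table 2 shows that Theorem 3 gives positive radii at much smaller sizes.

**Table 2: Guarantees of Theorem 3.**

| Labels $c$ | Global radius | List size $k$ | Adjustment $\varepsilon N$, in votes |
|---|---|---|---|
| $2^{10}$ | 1 | 67 | 14 |
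| $2^{10}$ | 2 | 562 | 18 |
| $2^{20}$ | 1 | 232 | 24 |
| $2^{20}$ | 2 | 7,547 | 28 |

## 4 Related Work

**Robustness and stability of top-$k$ predictions:** Jia et al. (2020) extended the Gaussian certificate of Cohen et al. (2019) to top-$k$ predictions, and Jia et al. (2022) treated randomized ablation. Hammoudeh & Lowd (2024) gave a tight top-$k$ certificate for plurality voting over disjoint feature sets. Zhou et al. (2025) studied patch attacks. Leino & Fredrikson (2021) introduced a relaxed top-$k$ property that can be certified without the true label. All these certificates may fail at a given input. The inflated argmax of Soloff et al. (2024) returns intersecting label sets for any two nearby score vectors. It includes every maximizer, so its output can contain all $c$ labels. Our guarantee holds at all inputs with a fixed list size.

**Sperner labelings and rounding:** Rounding real vectors in $\mathbb R^n$ with bounded error forces some arbitrarily small balls to have $n+1$ outputs. This limits list-replicable algorithms (Vander Woude et al., 2022; Dixon et al., 2023).

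The closest precedent for escaping such a bound is due to Mirzakhani & Vondrák (2017). They labeled integer count vectors by labels with positive count, so that the vectors obtained by adding one vote to a fixed vector receive at most four labels. Such a set is only part of a ball of radius one, because our attacker also chooses which vote to remove. With $\varepsilon<1/c$, Theorem 1(a) gives labelings in which entire balls of radius $r$ receive $O(r^2\log^2c)$ labels. Lemma 5 below shows that the exponent of $r$ is optimal.

**Origins of the techniques:** Theorem 2 combines a topological existence theorem with independent rounding and concentration. This method was used for non-additive discrepancy by Hollender et al. (2026) and Dupré la Tour & Fujii (2025). A similar nearly quadratic law is known for coloring generalized Kneser graphs (Balogh et al., 2019; Alipour & Jafari, 2026).

Theorem 1 borrows shifted rounding grids (Saks & Zhou, 1999), tie-breaking by random weights (Mulmuley et al., 1987), and weak regularity (Frieze & Kannan, 1999). Its new ingredient is Lemma 3, which breaks ties deterministically for all score vectors at once.

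## 5 Conclusion

An arbitrarily small change to the label probabilities can remove all uncertifiable inputs from a top-$k$ classifier built by ablation. The radius that can be guaranteed is $\sqrt k$ up to logarithmic factors in $k$ and $c$. We leave open whether these factors are needed, and in particular whether the radius must depend on $c$. It also remains to make Theorem 1 efficient, and to extend case (b) to moderate $d$ and infinite alphabets.

## References

- S. Alipour and A. Jafari. Balanced fair division and generalized Kneser graphs. arXiv:2611.04486, 2026.
- J. Balogh, D. Cherkashin, and S. Kiselev. Coloring general Kneser graphs and hypergraphs via high-discrepancy hypergraphs. *European Journal of Combinatorics*, 2019.
- J. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- P. Dixon, A. Pavan, J. Vander Woude, and N. V. Vinodchandran. List and certificate complexities in replicable learning. arXiv:2304.02240, 2023.
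- M. Dupré la Tour and K. Fujii. Discrepancy and fair division for non-additive valuations. Preprint, 2025.
- A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- Z. Hammoudeh and D. Lowd. Provable robustness against a union of $\ell_0$ adversarial attacks. *AAAI*, 2024. arXiv:2302.11628.
- A. Hollender, P. Manurangsi, R. Meka, and W. Suksompong. Discrepancy beyond additive functions with applications to fair division. *ITCS*, 2026.
- J. Jia, X. Cao, B. Wang, and N. Z. Gong. Certified robustness for top-$k$ predictions against adversarial perturbations via randomized smoothing. *ICLR*, 2020.
- J. Jia, B. Wang, X. Cao, H. Liu, and N. Z. Gong. Almost tight L0-norm certified robustness of top-$k$ predictions against adversarial perturbations. *ICLR*, 2022. arXiv:2011.07633.
- B. Knaster, C. Kuratowski, and S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fundamenta Mathematicae*, 1929.
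- K. Leino and M. Fredrikson. Relaxing local robustness. *NeurIPS*, 2021.
- A. Levine and S. Feizi. Robustness certificates for sparse adversarial attacks by randomized ablation. *AAAI*, 2020.
- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- M. Mirzakhani and J. Vondrák. Sperner's colorings and optimal partitioning of the simplex. In *A Journey Through Discrete Mathematics*, 2017. arXiv:1611.08339.
- K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
- M. Saks and S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *Journal of Computer and System Sciences*, 1999.
- J. A. Soloff, R. F. Barber, and R. Willett. Building a stable classifier with the inflated argmax. arXiv:2405.14064, 2024.
- J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, and N. V. Vinodchandran. Geometry of rounding. arXiv:2211.02694, 2022.
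- Q. Zhou et al. Scalable and precise patch robustness certification for deep learning models with top-$k$ predictions. arXiv:2507.23335, 2025.

## A Proof of Theorem 1

**Choosing the parameters:** Set

$$\kappa=2\lceil\log_2(4c/k)\rceil,\quad L=2^\kappa,\quad q=4L,\quad a=4r+4,\quad b=2a+1,\quad m=400b^2\kappa .$$

Since $c>k$, we have $\kappa\ge6$. Also $b=8r+9\le17r$. By the definition of $\kappa$ and by (3),

$$c\le\frac{k\sqrt L}{4},\qquad 3m\kappa=1200b^2\kappa^2\le(600r\kappa)^2\le k. \tag{4}$$

We first show that a binomial variable is hardly more likely to fall in a short interval than above it.

**Lemma 1.** *Let $B\sim\mathrm{Bin}(m/2,1/2)$. For every integer $t$,*

$$\Pr(t\le B<t+b)\le\Pr(B\ge t+b)+1/L .$$

*Proof.* Write $n=m/2=200b^2\kappa$ and $\pi(j)=\Pr(B=j)$. If $t\ge n/2+10b\kappa$, Hoeffding's inequality gives

$$\Pr(B\ge t)\le\exp\big(-2(10b\kappa)^2/n\big)=\exp(-\kappa)\le1/L.$$

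Otherwise $t+3b\le n/2+11b\kappa$. For $0\le j<t+3b$, we then have

$$\frac{\pi(j+1)}{\pi(j)}=\frac{n-j}{j+1}\ge\frac{n/2-11b\kappa}{n/2+11b\kappa}\ge1-\frac{44b\kappa}{n}\ge1-\frac1{4b}.$$

Since $(1-1/(4b))^{2b}\ge1/2$, both $\pi(j+b)$ and $\pi(j+2b)$ are at least $\pi(j)/2$ for $t\le j<t+b$. This is trivial if $j<0$. Summing $\pi(j)\le\pi(j+b)+\pi(j+2b)$ over these $j$ proves the lemma. ∎

**Constructing a codebook:** A *codebook* assigns a vector $F(i,\sigma)\in\{0,1\}^c$ to each $(i,\sigma)\in[m]\times[q]$. For a word $w\in[q]^m$, let

$$Z(w)=\sum_{i=1}^mF(i,w_i).$$

We call $w$ *crowded for* $y\in\mathbb Z^c$ if more than $k$ coordinates of $y+Z(w)$ are within $a$ of its largest coordinate. We call a sequence of words $w^1,w^2,\dots$ *fresh* if each $w^j$ has at least $m/2$ positions $i$ with $w^j_i\notin\{w^1_i,\dots,w^{j-1}_i\}$.

**Lemma 2.** *There is a codebook for which no $y\in\mathbb Z^c$ has a fresh sequence of $L$ crowded words.*

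*Proof.* Choose all bits of the codebook independently and uniformly. Fix a fresh sequence $w^1,\dots,w^L$ and a vector $\tau\in\{0,\dots,m\}^L$. For each label $l$, define

$$V_{l,j}=Z_l(w^j)-\tau_j,\qquad H_l=\Big|\Big\{j\in[L]:V_{l,j}\ge\max_{j'}V_{l,j'}-a\Big\}\Big|.$$

We first show that

$$\mathbb E\,2^{H_l}\le6L. \tag{5}$$

For $j\ge2$, let $M_j=\max_{j'<j}V_{l,j'}$. Call step $j$ *close* if $|V_{l,j}-M_j|\le a$, and a *jump* if $V_{l,j}>M_j+a$. Step 1 counts as a jump. Let $\phi_j$ be 2 for a close step, 0 for a jump, and 1 otherwise.

By freshness, $V_{l,j}$ contains $m/2$ bits that occur in no earlier $V_{l,j'}$. Conditioned on all other bits, it is an integer plus a $\mathrm{Bin}(m/2,1/2)$ variable. The close values form an interval of $b$ integers, and the jump values are those above it. Lemma 1 therefore gives

$$\mathbb E[\phi_j\mid V_{l,1},\dots,V_{l,j-1}]\le1+1/L .$$

Let $j_0$ be the last jump. No step before $j_0$ contributes to $H_l$, and every later step that contributes is close. Hence

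$$2^{H_l}\le2\prod_{j=j_0+1}^L\phi_j\le2\sum_{t=1}^L\prod_{j=t+1}^L\phi_j .$$

Each product in the sum has expectation at most $(1+1/L)^L<3$. This proves (5).

The variables $H_1,\dots,H_c$ depend on disjoint sets of bits, so they are independent. Since $\kappa\ge6$, we have $\log_2(6L)\le\kappa+3\le2\sqrt L$. Markov's inequality and (4) give

$$\Pr\Big(\sum_lH_l>Lk\Big)\le(6L)^c\,2^{-Lk}\le2^{-Lk/2}.$$

The number of choices of the sequence and of $\tau$ is at most

$$\big(q^m(m+1)\big)^L<2^{Lm(\kappa+3)}\le2^{3Lm\kappa/2}\le2^{Lk/2}.$$

By a union bound, some codebook satisfies $\sum_lH_l\le Lk$ for all these choices. Fix such a codebook.

Suppose that a fresh sequence $w^1,\dots,w^L$ consists of crowded words for some $y$. Adding a constant to $y$ does not affect crowding, so assume $\max_ly_l=0$. Take

$$\tau_j=\max_l\big(y_l+Z_l(w^j)\big)\in\{0,\dots,m\}.$$

Then $V_{l,j}\le-y_l$ for all $l$ and $j$. If coordinate $l$ of $y+Z(w^j)$ is within $a$ of the maximum, then

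$$V_{l,j}\ge-y_l-a\ge\max_{j'}V_{l,j'}-a,$$

so $j$ contributes to $H_l$. For each $j$ there are more than $k$ such labels. Thus $\sum_lH_l>Lk$, a contradiction. ∎

**Breaking ties from different views:**

**Lemma 3.** *There are functions $W_1,\dots,W_m:\mathbb R^c\to\{0,1\}^c$ with the following property. Whenever $z,z^1,\dots,z^m\in\mathbb R^c$ satisfy $\|z^i-z\|_1\le1/4$ for all $i$, at most $k$ coordinates of $z+\sum_iW_i(z^i)$ are within $4r+2$ of its largest coordinate.*

*Proof.* Use the codebook of Lemma 2. For each $y\in\mathbb Z^c$, fix a fresh sequence of crowded words that cannot be extended. It is possibly empty and has fewer than $L$ words. Let $C_y\subseteq[m]\times[q]$ consist of the pairs $(i,w_i)$ occurring in these words. Then:

1. For each $i$, at most $L$ symbols $\sigma$ have $(i,\sigma)\in C_y$.
2. Every word $w$ that is crowded for $y$ has $(i,w_i)\in C_y$ at more than $m/2$ positions. Otherwise it would extend the sequence.

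The sets $C_y$ may change abruptly with $y$, so we average them. Let $U$ be uniform on $[0,1)^c$, and define

$$\mu_z(i,\sigma)=\Pr\big((i,\sigma)\in C_{\lfloor z+U\rfloor}\big),$$

where the floor is taken coordinatewise. Since $\Pr(\lfloor z+U\rfloor\ne\lfloor z'+U\rfloor)\le\|z-z'\|_1$, we have

$$|\mu_z(i,\sigma)-\mu_{z'}(i,\sigma)|\le\|z-z'\|_1. \tag{6}$$

By property 1, $\sum_\sigma\mu_z(i,\sigma)\le L=q/4$. Let $\sigma_i(z)$ be the least symbol with $\mu_z(i,\sigma)\le1/4$, and set

$$W_i(z)=F(i,\sigma_i(z)).$$

Now take $z,z^1,\dots,z^m$ as in the statement, and let $w_i=\sigma_i(z^i)$. By (6), $\mu_z(i,w_i)\le1/2$ for every $i$.

Suppose more than $k$ coordinates of $z+Z(w)$ are within $4r+2=a-2$ of the maximum. Every value $y$ of $\lfloor z+U\rfloor$ satisfies $\|y-z\|_\infty<1$, so $w$ is crowded for every such $y$. Averaging property 2 gives $\sum_i\mu_z(i,w_i)>m/2$, a contradiction. ∎

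**Constructing the views:** Put $\eta=\varepsilon/(4m)$.

**Lemma 4.** *In both cases of Theorem 1, there are functions $v_1,\dots,v_m:\Sigma^d\to\mathbb R^c$ such that:*

1. *$\|v_i(\mathbf x)-p(\mathbf x)\|_1\le\eta$ for all $i$ and $\mathbf x$;*
2. *changing one pixel changes $v_i(\mathbf x)$ for at most two indices $i$.*

*Moreover, changing $r$ pixels changes each $p_l(\mathbf x)$ by at most $\varepsilon/m$.*

*Proof.* For an integer $n\ge0$, let $\rho_i(n)$ be the largest integer in $[0,n]$ congruent to $i$ modulo $m$, or 0 if there is none. Then $0\le n-\rho_i(n)<m$. Also, $\rho_i(n+1)\ne\rho_i(n)$ only if $i\equiv n+1\pmod m$. We apply $\rho_i$ coordinatewise to vectors of counts. Moving one unit from one count to another changes the result for at most two indices $i$.

**Case (a):** Let $n(\mathbf x)=Np(\mathbf x)$ be the vector of vote counts, and set $v_i(\mathbf x)=\rho_i(n(\mathbf x))/N$. One pixel changes at most one vote, which gives property 2. By (4), $N\ge ck^2/\varepsilon\ge4cm^2/\varepsilon$. The error is therefore at most $cm/N\le\eta$. Since $r\le m$, we also have $r/N\le\varepsilon/m$.

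**Case (b):** Let $\Omega=[d]\times\Sigma$. Define $\Phi_l:\Omega^e\to\{0,1\}$ as follows. Its value at $((j_1,\sigma_1),\dots,(j_e,\sigma_e))$ is 1 if the positions $j_t$ are distinct and $f$ outputs $l$ on the ablated input with these positions and values. Otherwise its value is 0. In particular, $\sum_l\Phi_l\le1$.

For an input $\mathbf x$, let $X=\{(j,x_j):j\in[d]\}$. Then $\sum_{\omega\in X^e}\Phi_l(\omega)=d(d-1)\cdots(d-e+1)\,p_l(\mathbf x)$, so

$$\sum_l\Big|p_l(\mathbf x)-d^{-e}\sum_{\omega\in X^e}\Phi_l(\omega)\Big|\le\frac{e^2}{d}. \tag{7}$$

We apply the weak regularity argument of Frieze & Kannan (1999). For a partition $\mathcal P$ of $\Omega$, let $\Phi_l^{\mathcal P}$ be obtained by averaging $\Phi_l$ over each product of $e$ parts. Expectations below are uniform over $\Omega^e$. Put $\theta=\eta/(2c|\Sigma|^e)$, and start from the trivial partition. If some $l$ and some $Y\subseteq\Omega$ satisfy

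$$\big|\mathbb E[(\Phi_l-\Phi_l^{\mathcal P})\mathbf 1_{Y^e}]\big|>\theta, \tag{8}$$

split every part according to $Y$, obtaining $\mathcal P'$.

The expectation in (8) equals $\mathbb E[(\Phi_l^{\mathcal P'}-\Phi_l^{\mathcal P})\mathbf 1_{Y^e}]$. By Cauchy–Schwarz, $\mathbb E(\Phi_l^{\mathcal P'}-\Phi_l^{\mathcal P})^2>\theta^2$. By orthogonality, the quantity $\sum_l\mathbb E(\Phi_l^{\mathcal P})^2\in[0,1]$ increases by more than $\theta^2$. We therefore reach a partition $P_1,\dots,P_T$, with $T\le2^{1/\theta^2}$, for which (8) never holds. For this partition and every input,

$$\sum_l\Big|d^{-e}\sum_{\omega\in X^e}(\Phi_l-\Phi_l^{\mathcal P})(\omega)\Big|\le c|\Sigma|^e\theta=\eta/2. \tag{9}$$

Let $n_t(\mathbf x)=|X\cap P_t|$, and let $\gamma_l(t_1,\dots,t_e)$ be the value of $\Phi_l^{\mathcal P}$ on $P_{t_1}\times\dots\times P_{t_e}$. Define

$$\Psi_l(u)=\sum_{t_1,\dots,t_e}\gamma_l(t_1,\dots,t_e)\,u_{t_1}\cdots u_{t_e}.$$

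Then $d^{-e}\sum_{\omega\in X^e}\Phi_l^{\mathcal P}(\omega)=\Psi_l(n(\mathbf x)/d)$. The coefficients are nonnegative and satisfy $\sum_l\gamma_l\le1$. Replacing one factor at a time shows that $\|\Psi(u)-\Psi(u')\|_1\le e\|u-u'\|_1$ for nonnegative $u,u'$ with coordinate sums at most 1.

Set $v_i(\mathbf x)=\Psi(\rho_i(n(\mathbf x))/d)$. One pixel moves at most one unit between the counts $n_t$, which gives property 2. By (7) and (9),

$$\|v_i(\mathbf x)-p(\mathbf x)\|_1\le\frac{e^2}{d}+\frac\eta2+\frac{eTm}{d}.$$

This is at most $\eta$ once $d\ge2(e^2+em2^{1/\theta^2})/\eta$. Since $m\le c$, this threshold is bounded by a function $d_0$ of $e,|\Sigma|,c,\varepsilon$. Finally, $r$ pixels meet at most a fraction $er/d$ of the masks. As $d\ge8em^2/\varepsilon$ and $r\le m$, this fraction is at most $\varepsilon/m$. ∎

**Deriving the global radius:** Define $s$ by (2), using Lemmas 3 and 4. It is an $\varepsilon$-adjustment because each $W_i$ takes values in $\{0,1\}^c$. Write $u=(m/\varepsilon)s$.

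Suppose $\|\mathbf x-\mathbf x'\|_0\le r$. At most $2r$ views differ between the two inputs, and each coordinate of $(m/\varepsilon)p$ changes by at most 1. Hence $\|u(\mathbf x)-u(\mathbf x')\|_\infty\le2r+1$. The top-1 label $l$ at $\mathbf x$ consequently satisfies

$$u_l(\mathbf x')\ge\max_ju_j(\mathbf x')-(4r+2).$$

Apply Lemma 3 with $z=(m/\varepsilon)p(\mathbf x')$ and $z^i=(m/\varepsilon)v_i(\mathbf x')$. Its hypothesis holds because $m\eta/\varepsilon=1/4$. At most $k$ labels satisfy the last inequality, and they score strictly above all other labels. Therefore $l\in g_k(\mathbf x')$. ∎

## B Proof of Theorem 2 and Corollary 1

We use two standard results.

- **KKM lemma** (Knaster et al., 1929). Let $E_1,\dots,E_K$ be closed subsets of the simplex $\{y\in\mathbb R^K_{\ge0}:\sum_ly_l=n\}$, where $n>0$. If every point $y$ of the simplex lies in some $E_l$ with $y_l>0$, then the sets have a common point.
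- **McDiarmid's inequality** (McDiarmid, 1989). Let $Y$ be a function of at most $k$ independent variables, each of which can change its value by at most 1. For $t\ge0$, both $\Pr(Y\ge\mathbb EY+t)$ and $\Pr(Y\le\mathbb EY-t)$ are at most $\exp(-2t^2/k)$.

Put $K=k+1$ and $R=\lfloor\sqrt{2k\ln K}\rfloor$.

**Lemma 5.** *Let $\lambda:[K]^n\to[K]$ satisfy $\lambda(\mathbf x)\in\{x_1,\dots,x_n\}$ for every $\mathbf x$. Then $\lambda$ takes all $K$ values on some Hamming ball of radius $R$.*

*Proof.* Given $y$ in the simplex, cut $[0,n]$ into consecutive intervals $I_1,\dots,I_K$ of lengths $y_1,\dots,y_K$. Let $\mathbf X$ have independent coordinates, where $\Pr(X_j=l)$ is the length of $I_l\cap[j-1,j]$. There are $k$ cuts, so at most $k$ coordinates are nonconstant.

The function $\pi_l(y)=\Pr(\lambda(\mathbf X)=l)$ is continuous and vanishes when $y_l=0$. Since $\sum_l\pi_l=1$, the sets $E_l=\{y:\pi_l(y)\ge1/K\}$ satisfy the hypothesis of the KKM lemma. Fix a common point. At this point, every $\pi_l$ equals $1/K$.

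Let $D_l$ be the Hamming distance from $\mathbf X$ to $\lambda^{-1}(l)$, and let $t_0=\sqrt{k\ln(K)/2}$. The lower tail bound gives

$$1/K=\Pr(D_l=0)\le\exp\big(-2(\mathbb ED_l)^2/k\big),$$

so $\mathbb ED_l\le t_0$. Since $R+1>2t_0$, the upper tail bound gives

$$\Pr(D_l\ge R+1)\le\exp\big(-2(R+1-t_0)^2/k\big)<1/K .$$

By a union bound, some value of $\mathbf X$ has $D_l\le R$ for all $l$. ∎

**Proof of Theorem 2:** Identify $K$ pixel values with the labels in $[K]$. Let $f^*$ output the value of the first retained pixel, or label 1 if that value is outside $[K]$.

For $\mathbf x\in[K]^d$, only labels occurring in $\mathbf x$ receive votes, and some label has probability at least $1/K>\varepsilon$. A label without votes has score at most $\varepsilon$ and cannot win. The top-1 label of any $\varepsilon$-adjustment therefore satisfies the hypothesis of Lemma 5.

Let $\mathbf x'$ be the center of the resulting ball. Its list $g_k(\mathbf x')$ omits one of the $k+1$ labels that win within distance $R$. Hence (1) fails at radius $R$. ∎

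**Proof of Corollary 1:** Let $n=\binom de$. For $v\in[K]^n$, let $\hat p(v)\in\mathbb R^c$ be its vector of label frequencies, and let $\lambda(v)$ be the top label of $\psi(\hat p(v))$. As above, Lemma 5 applies. It gives $v,v'$ that differ in at most $R\le\binom{d-1}{e-1}$ coordinates, such that $\lambda(v)$ is outside the top-$k$ of $\psi(\hat p(v'))$.

Index the coordinates by masks so that every differing coordinate corresponds to a mask containing pixel 1. Take inputs $\mathbf x,\mathbf x'$ that differ exactly in that pixel. Define $f(\mathbf x_S)=v_S$ and $f(\mathbf x'_S)=v'_S$, and extend $f$ arbitrarily. This is consistent, because $\mathbf x_S=\mathbf x'_S$ only when $1\notin S$. The pair $\mathbf x,\mathbf x'$ violates (1) at radius 1. ∎

## C Proof of Theorem 3

A *count vector* is a vector $n\in\mathbb Z_{\ge0}^c$ with sum $N$. Perturbing $r$ pixels turns $n$ into a count vector $n'$ with $\|n-n'\|_1\le2r$. Because the sums agree, this also implies $\|n-n'\|_\infty\le r$.

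**Choosing the winner:** Place the labels at distinct leaves of a complete binary tree of depth $D$. Let $\beta(n)=2r\lfloor\max_ln_l/(2r)\rfloor$, and walk down from the root. At step $j=1,\dots,D$, go left if the left subtree contains a label with $n_l\ge\beta(n)-j$, and otherwise go right.

By induction, the subtree reached after step $j$ contains a label with count at least $\beta(n)-j$. The walk therefore ends at a label $\lambda(n)$ with

$$n_{\lambda(n)}\ge\max_ln_l-(D+2r-1). \tag{10}$$

**Counting nearby winners:** Fix $n$, and let $G(n)$ be the set of labels $\lambda(n')$ over count vectors $n'$ with $\|n'-n\|_1\le2r$. For such an $n'$, let $T$ be the set of integers $t$ with

$$\{l:n_l\ge t\}\ne\{l:n'_l\ge t\}.$$

Then $|T|\le2r$. Let $J\subseteq[D]$ be the set of steps in the walk for $n'$ at which $n$ would turn the other way, given the same node and the same threshold. The pair $(\beta(n'),J)$ determines $\lambda(n')$, and $\beta(n')-j\in T$ for every $j\in J$.

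The largest count changes by at most $r$, so $\beta(n')$ is either $\beta(n)$ or one other value.

**Case I:** If $\beta(n')=\beta(n)$, we use $|J|\le2r$.

**Case II:** Otherwise, $\max\{\beta(n),\beta(n')\}$ belongs to $T$, since exactly one of the two vectors has a count that large. This number exceeds every $\beta(n')-j$, so $|J|\le2r-1$.

By Pascal's identity,

$$|G(n)|\le\sum_{j\le2r}\binom Dj+\sum_{j\le2r-1}\binom Dj=\sum_{j\le2r}\binom{D+1}j\le k .$$

**Defining the scores:** Let $M=\max_ln_l$. Give $\lambda(n)$ the score $(M+2)/N$ and the other labels of $G(n)$ the score $(M+1)/N$. Every remaining label keeps its score $n_l/N$. Then $\lambda(n)$ is the top-1 label and $G(n)$ is contained in the top-$k$, which proves (1).

By (10), the score of $\lambda(n)$ increases by at most $(D+2r+1)/N$. Applying (10) to $n'$ shows that every label in $G(n)$ has count at least $M-(D+4r-1)$. Thus no score increases by more than $(D+4r)/N$. Computing $G(n)$ requires at most $c^{2r}$ walks, one for each way of moving $r$ votes. ∎
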